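# An Exact Placement Condition for Arbitrarily Fast Small-Signal Frequency Control in Lossless Grids with Unknown Variable Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which buses of a lossless power grid must be controlled in order to restore frequency at any prescribed exponential rate under unknown, time-varying inertia. The dynamics are the nonlinear swing equations near an operating point. Each inertia varies arbitrarily in a known interval, of positive length at every uncontrolled bus. We prove that every rate is attainable if and only if the network has no *hidden pattern*, a condition that Gaussian elimination decides and that does not involve the intervals. If it holds, a periodically switched linear controller attains the rate, with local exponential input-to-state stability and economic dispatch, using only the frequencies at the controlled buses. If it fails, an explicit bound on the rate holds for every causal controller, even one that observes the whole state and the current inertia. When the controlled buses form a zero forcing set, the line parameters need only be known within bounds. We also characterize the placements that allow exponential stabilization for all line parameters, and show that smooth time-invariant controllers cannot in general replace the switching. The positive results assume instantaneous communication among the controlled buses and no limit on gains or sampling rate.

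## I. Introduction

The rotating masses of synchronous generators slow the response of grid frequency to a power imbalance. As inverters displace these machines, the inertia at each bus comes to depend on unit commitment and on virtual-inertia settings [2], [4]. A frequency controller usually does not know the current values, and their variation can itself cause instability [4].

Feng, Cui, Cortés and Shi [1] address this by switching online among Neural-PI controllers. Their guarantee of exponential input-to-state stability (Exp-ISS) assumes a controller at every bus and a long average dwell time between inertia changes. Their benchmark is a controller that is told the current inertia. Yet fast actuators sit at only some buses, and inertia also varies at the others. We therefore ask which buses must be controlled, and whether a controller that sees neither the inertia nor the remote buses needs more of them than the benchmark does.

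We answer both questions exactly for the task of stabilizing an operating point at any prescribed rate, with no dwell time. The contributions are as follows.

- We give a necessary and sufficient condition on the controlled buses (Theorem 1). It is the same for controllers that measure only their own frequencies and for controllers with complete causal information. For this task, no sensor or inertia estimator can replace an actuator.
- For zero forcing sets, one controller works for all inertias, dampings and line weights within given bounds (Theorem 2). On radial networks, these are exactly the placements that satisfy the condition.
- Every graph and placement obeys an alternative (Theorem 3). Either frequency feedback attains every rate for all susceptances, or there are susceptances for which no causal controller attains any positive rate.
- On a three-bus line, smooth time-invariant frequency controllers have bounded rate, while periodically switched ones attain every rate (Theorem 4).

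The construction measures the power imbalance at a remote bus by cancelling it: zero acceleration means zero imbalance, whatever the inertia. The converse shows that small inertia variations can turn control effort into momentum that the controller cannot quickly remove.

### A. Related Work

*1) Frequency control under variable inertia.* The switching model goes back to [2]. Srivastava, Hidalgo-Gonzalez and Cortés [3] stabilize the linearized, fully actuated system by constant state feedback. Kasis, Timotheou and Polycarpou [4] prove local stability when inertia grows slowly relative to the dissipation at each bus. Table I compares the settings.

*2) Actuator placement and uncertain systems.* Zero forcing [6], [7] characterizes the input sets that make every constant matrix with a given graph controllable [8]. Time-varying versions of structural controllability [9] allow inputs that depend on future parameters. The closest graph-theoretic work is by Koerts, Bürger, van der Schaft and De Persis [5]. They introduced the colorings used in Theorem 3 to decide when dampers stabilize a time-invariant second-order network for all parameters, and related them to zero forcing. The ordering in Lemma 1 resembles the generalized flows of [16].

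For state feedback under time-varying uncertainty, [10] and [11] give conditions based on quadratic Lyapunov functions. Blanchini [12] shows that knowledge of the current parameter does not improve state-feedback stabilizability when the input matrix is fixed. Here the remote states are unmeasured, and the converse covers all causal controllers. The use of periodic controllers to gain robustness comes from [13], and fast alternation of probing and control appears in [14]. Theorem 4 uses the conformal mapping method of [15].

**Table I. Settings of the closest results.**

| Reference | Inertia | Actuation | Guarantee |
|---|---|---|---|
| [1] | average dwell time | all buses | Exp-ISS |
| [3] | arbitrary switching | all buses | stability of linearized model |
| [4] | bounded growth rate | dissipation at all buses | local convergence |
| [5] | constant | a subset | asymptotic consensus |
| This paper | arbitrary in intervals | a subset | local Exp-ISS at any rate, exact condition |

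*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for its supremum over time, $e_j$ for coordinate vectors, and $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$. Sets used as subscripts select subvectors and submatrices. The constant $C$ may change from line to line.

## II. Model

### A. Power System Model

The network is a connected graph on $\mathcal V=\{1,\dots,n\}$, with susceptances $B_{ij}=B_{ji}>0$ on its lines and $B_{ij}=0$ otherwise. A nonempty set $S$ of buses is controlled, and $U=\mathcal V\setminus S$. In the coordinates of [1], where $\mathbf 1^\top\delta=0$,

$$
\dot\delta=\Pi\omega,\qquad
M_i(t)\dot\omega_i=p_i-D_i(t)\omega_i+u_i-\sum_jB_{ij}\sin(\delta_i-\delta_j)+\Delta d_i. \tag{1}
$$

Here $\omega$ is the frequency deviation, $p$ the net injection and $\Delta d$ a disturbance. The control satisfies $u_i=0$ on $U$. A signal $(M,D)$ is *admissible* if it is measurable and

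$$
0<\underline M_i\le M_i(t)\le\overline M_i,\qquad 0\le\underline D_i\le D_i(t)\le\overline D_i .
$$

We assume $\underline M_i<\overline M_i$ for all $i\in U$. Only the negative results use this. The other intervals may be single points.

For costs $\frac12c_iu_i^2$ with $c_i>0$, the economic dispatch is $u_i^*=-c_i^{-1}\mathbf 1^\top p/\sum_{k\in S}c_k^{-1}$ on $S$. An *operating point* is a power flow solution $\delta^*$ for $p+u^*$ with $|\delta_i^*-\delta_j^*|<\pi/2$ on every line. Let $L$ be the Laplacian with *line weights* $w_{ij}=B_{ij}\cos(\delta_i^*-\delta_j^*)$. Put

$$z=\delta-\delta^*,\qquad v=u-u^*,\qquad x=(z,\omega).$$

### B. Control System Architecture

The controlled buses share the measurements $y_i=\omega_i+\eta_i$, $i\in S$, where $\eta$ is noise. A *periodic frequency controller* stores $u_S$ and a finite vector $r$ of real registers. At finitely many fixed instants of each period, it executes a fixed finite list of instructions of four kinds:

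1. apply a linear map to the registers;
2. add some $y_i$ to a register;
3. add a register to some $u_i$;
4. redispatch, that is, set $u_i\leftarrow c_i^{-1}\sum_{k\in S}u_k/\sum_{k\in S}c_k^{-1}$ for all $i\in S$.

Between these instants, $u$ and $r$ are held constant. Redispatch fixes $u^*$, so every instruction acts on $v$ as it does on $u$. The controller need not know $u^*$.

The benchmark is an *informed controller*: any causal map from $x(0)$ and the admissible signal to a locally integrable input on $S$. Causal means that two signals agreeing almost everywhere on $[0,t]$ produce inputs that do so too. This class includes nonlinear and adaptive controllers that know the model, the full state and the current inertia.

## III. Problem Formulation

**Definition 1 (Attainable rate).** Let $\gamma>0$ and $X=(x,v,r)$. A periodic frequency controller *attains rate $\gamma$* if there are $\kappa,\varrho>0$ such that

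$$
|X(t)|\le\kappa e^{-\gamma t}|X(0)|+\kappa\big(\|\Delta d\|_\infty+\|\eta\|_\infty\big),\qquad t\ge0, \tag{2}
$$

for every admissible signal, whenever $|X(0)|+\|\Delta d\|_\infty+\|\eta\|_\infty\le\varrho$.

An informed controller *attains rate $\gamma$* if there are $\kappa,\varrho>0$ such that, with $\Delta d=0$, we have $|x(t)|\le\kappa e^{-\gamma t}|x(0)|$ for every admissible signal and all $|x(0)|\le\varrho$.

Inequality (2) is a local form of the Exp-ISS property in [1]. Arbitrary rates are necessarily local when $U\ne\emptyset$, because the line flows into an uncontrolled bus are bounded. Our problem is to characterize the pairs $(L,S)$ for which every rate is attainable.

## IV. Controller Design for Arbitrary Decay Rates

### A. Controller Structure

The controller takes over the buses one at a time. Suppose that it can already move the angles of buses $1,\dots,j-1$ and measure their power imbalances. Suppose also that some displacement of these angles changes the power at bus $j$ and at no later bus. Call this displacement a *push*. Four operations then become possible at bus $j$.

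- **Read** its frequency. Since $L$ is symmetric, a combination of earlier imbalances changes at a rate that reveals $\omega_j$.
- **Set** its frequency. A brief strong push changes $\omega_j$ by an uncertain amount of known sign, so repeated corrections converge.
- **Turn** its angle, by setting a large frequency for a short time.
- **Weigh** its imbalance. Push until the bus no longer accelerates, and record the total push.

Each operation takes arbitrarily little time and leaves the rest of the state almost unchanged. None estimates the inertia. In each period, the controller uses these operations to shrink the whole error by a fixed factor.

### B. Theoretical Results

**Definition 2 (Hidden pattern).** A *hidden pattern* of $(L,S)$ is a nonzero $h\in\mathbb R^n$ such that $h_S=0$ and $(Lh)_i=0$ at every bus where $h_i=0$.

It is a displacement of uncontrolled buses that changes the power only at the displaced buses. It need not be an oscillation mode for any admissible inertia.

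**Lemma 1 (Placement test).** *There is no hidden pattern if and only if the buses can be numbered, with $S$ first, so that each $j\in U$ has a vector $a^j$ supported on $\{1,\dots,j-1\}$ with*

$$
(La^j)_j=-1,\qquad (La^j)_i=0\quad(i>j). \tag{3}
$$

*At most $n$ Gaussian eliminations produce either such a numbering or a hidden pattern.*

For a hidden pattern $h$ with support $H$, define

$$
m_i=\frac{2\underline M_i\overline M_i}{\underline M_i+\overline M_i},\quad
\sigma=\min_{i\in H}\frac{\overline M_i-\underline M_i}{\overline M_i+\underline M_i},\quad
\nu^2=\max_{i\in H}\frac{|(Lh)_i|}{m_i|h_i|},\quad
\mu=\max_{i\in H}\frac{\underline D_i}{m_i}. \tag{4}
$$

Then $0<\sigma<1$, and $\nu>0$ because $h$ is not constant.

**Theorem 1 (Exact placement condition).** *For the model of Section II, the following are equivalent.*

*(i) $(L,S)$ has no hidden pattern.*

*(ii) Every rate is attained by a periodic frequency controller.*

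*(iii) Every rate is attained by an informed controller.*

*The controller in (ii) depends only on the rate, $(L,S)$, the costs and the intervals. If $h$ is a hidden pattern, every rate attained by an informed controller satisfies*

$$
\gamma\le\gamma_h:=\nu\sqrt{2/\sigma}+2\mu/\sigma . \tag{5}
$$

Condition (i) does not involve the intervals. A placement that attains every rate under a 1% inertia variation therefore does so under any bounded variation. Appendix B proves (i)⇒(ii). A periodic controller started at $v=0$, $r=0$ is an informed controller, which gives (ii)⇒(iii). Appendix C proves (5), and hence (iii)⇒(i).

The set $S$ is *zero forcing* if the following rule, started with $S$ marked, eventually marks every bus: a marked bus with exactly one unmarked neighbor marks that neighbor. Such placements do not require knowledge of $L$.

**Theorem 2 (Unknown line parameters).** *Let $S$ be zero forcing, and let $0<\underline w\le\overline w$ and $\gamma>0$. There is one periodic frequency controller that attains rate $\gamma$ for all susceptances, injections and operating points whose line weights lie in $[\underline w,\overline w]$.*

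**Remark 1 (Load steps and learned controllers).** The controller of Theorem 1 also works for all $(B,p)$ near the design values. After a small constant load step, it therefore restores nominal frequency and reaches the new economic dispatch. Lipschitz monotone proportional terms with $\pi_i(0)=0$, as in [1], can run alongside it and be switched arbitrarily within a finite pool. They act as bounded time-varying damping, which is covered by enlarging $\overline D_i$.

## V. Limits of Stabilization and the Need for Switching

### A. Stabilization for All Line Parameters

A hidden pattern bounds the rate but need not prevent stabilization. The distinction disappears for a placement that must serve all line parameters.

Following [5], a *richly balanced coloring* assigns a color $+$, $-$ or $0$ to each bus, with $0$ on $S$ but not everywhere. Every $0$ bus must have a $+$ neighbor if and only if it has a $-$ neighbor.

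**Theorem 3 (Topological alternative).** *Fix the graph, $S$, and the intervals of Section II.*

*(a) If there is no richly balanced coloring, then for all susceptances and operating points, every rate is attained by a periodic frequency controller.*

*(b) Otherwise there are susceptances for which, at $p=0$ and $\delta^*=0$, no informed controller attains any positive rate.*

### B. Time-Invariant Controllers

In [1], controller switching serves to lower the cost. With partial actuation, it also changes which rates are attainable.

**Theorem 4 (Time-invariant feedback has bounded rate).** *Consider the line $1$–$2$–$3$ with $S=\{1\}$ and any fixed data as in Section II. There is $\gamma_0<\infty$ such that no finite-dimensional controller*

$$\dot\zeta=F(\zeta,\omega_1),\qquad u_1=G(\zeta,\omega_1),\qquad F,G\in C^1,$$

*makes the operating point, together with a controller equilibrium, locally exponentially stable at a rate $\gamma>\gamma_0$ for all constant admissible signals.*

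This placement is zero forcing, so periodic frequency controllers attain every rate.

## VI. Examples

*1) Two machines on one hub.* Let bus 1 be controlled and joined to buses 2 and 3, with no other lines and no damping. Take intervals on which $w_{12}/M_2\ne w_{13}/M_3$. No mode then vanishes at the hub, so every constant-inertia linearization is controllable. However, $h=(0,w_{13},-w_{12})$ is a hidden pattern. The rate under variable inertia is thus bounded, however narrow the intervals are.

*2) Radial networks.* On a tree, there is no hidden pattern exactly when $S$ is zero forcing (Appendix A). The smallest such $S$ has as many buses as the least number of vertex-disjoint paths that cover the tree [6]. In particular, one controller at the end of a line of any length suffices.

*3) Fully meshed networks.* On a complete graph with generic weights, all square submatrices of $L_{SU}$ are nonsingular. If $|S|\ge|U|$, its kernel is zero. Otherwise the kernel contains a vector with no zero entry. Every rate is therefore attainable exactly when at least half of the buses are controlled.

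## VII. Conclusions

For lossless swing networks with arbitrarily varying bounded inertia, one linear-algebraic condition decides whether an operating point can be stabilized at every rate. Whenever this is possible with complete causal information, it is possible from the frequencies at the controlled buses alone.

These results concern feasibility. The construction nests time scales, so its gains and overshoot may be very large and its region of attraction small. The negative parts of Theorems 1 and 3 use piecewise constant inertias that switch separately at different buses, with no minimum dwell time. It remains open to find the exact best rate when a hidden pattern exists, or under given limits on sampling, delay and power.

## Appendices

### A. Proof of Lemma 1 and the Case of Trees

Start with $K=S$, and write $R=\mathcal V\setminus K$. If $e_j\in\operatorname{range}L_{RK}$ for some $j\in R$, give $j$ the next number and add it to $K$. If this process exhausts the buses, it yields (3).

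Otherwise it stops with $R\neq\emptyset$, and no coordinate vanishes identically on $\ker L_{KR}=(\operatorname{range}L_{RK})^\perp$. A real vector space is not a finite union of proper subspaces, so this kernel contains a vector with no zero entry. Extended by zero on $K$, it is a hidden pattern.

Conversely, assume (3) and let $h$ be a hidden pattern with first nonzero entry $h_j$. Then $j\in U$ and $(Lh)_i=0$ for $i<j$. Hence $0=(a^j)^\top Lh=h^\top La^j=-h_j$, a contradiction. ∎

A zero forcing set satisfies (3) on any graph, with $a^j=e_k/w_{jk}$ when $k$ marks $j$. Now suppose that the graph is a tree and the marking stops at $K\ne\mathcal V$. The lines between $K$ and $R$ form a forest in which no bus of $K$ has degree one. Root each component that meets $R$ at a bus of $R$, and set $h=1$ there. Moving away from the root, give the children of each $k\in K$ the common nonzero value that makes $\sum_{i\in R}w_{ki}h_i=0$. With $h_K=0$, this is a hidden pattern.

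### B. Proof of Theorem 1, (i)⇒(ii), and of Theorem 2

We treat two cases together.

- **Case I.** $\mathcal L=\{L\}$, and the buses are numbered as in Lemma 1.
- **Case II.** $\mathcal L$ is the compact set of Laplacians of the graph with weights in $[\underline w,\overline w]$, and the buses are numbered in order of marking. Each $j\in U$ then has a bus $k<j$ whose only neighbor in $\{j,\dots,n\}$ is $j$.

Until the final step we use the linearization, without disturbance or noise:

$$
\dot z=\Pi\omega,\qquad M(t)\dot\omega=f-D(t)\omega,\qquad f:=v-Lz .
$$

Thus $f$ is the vector of power imbalances. A *wait* holds $u$ constant for a time $\tau\le1$. Integration over a wait gives

$$
\begin{aligned}
z^+&=z+\tau\Pi\omega+O(\tau^2)(|\omega|+|f|),\\
f^+&=f-\tau L\omega+O(\tau^2)(|\omega|+|f|),\\
\omega_i^+&=\omega_i+\tau b_if_i+O(\tau)|\omega_i|+O(\tau^2)(|\omega|+|f|),
\end{aligned} \tag{6}
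$$

uniformly in the signal and in $L\in\mathcal L$. Here $b_i\in[1/\overline M_i,1/\underline M_i]$ is the mean of $1/M_i$ over the wait.

A *program* is a finite sequence of instructions and waits. It may use private registers, which it clears before and after use and which we omit from its transition matrix $\Phi$.

Call a linear map $A$ of $X$, bounded as a function of $L\in\mathcal L$, *available* if for every $\epsilon>0$ some program of duration at most $\epsilon$ satisfies $\|\Phi-A\|\le\epsilon$ for all admissible signals and all $L\in\mathcal L$.

To prove a map available, we may use maps already known to be available as if they were exact instructions. Indeed, a fixed finite sequence of such maps and waits is a product of uniformly bounded matrices. Replacing each available factor by a sufficiently accurate program changes the product and the duration as little as desired. The waits then meet shifted pieces of the signal. This is harmless, because concatenations of admissible pieces are admissible.

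**Lemma 2 (Access to every bus).** *For each $j$ there are positive continuous functions $\alpha_j,\beta_j$ on $\mathcal L$ such that the following maps are available, for any register $r$:*

$$
\begin{aligned}
\mathrm{Read}_j&:\ r\leftarrow\alpha_j\omega_j, &
\mathrm{Set}_j(r)&:\ \omega_j\leftarrow r/\alpha_j,\\
\mathrm{Turn}_j(r)&:\ z\leftarrow z+\Pi e_j\,r/\alpha_j,\qquad &
\mathrm{Weigh}_j&:\ r\leftarrow f_j/\beta_j .
\end{aligned}
$$

*Each leaves the other components of $X$ unchanged. In Case I, and for $j\in S$ in both cases, $\alpha_j=\beta_j=1$.*

*Proof.* We use induction on $j$. Read and Set at the earlier buses let us save their frequencies and restore them later. Below, $O(\tau^l)$ denotes a quantity bounded by $C\tau^l$ times the initial norm of $X$. The constant may depend on a number $N$ of rounds, but not on $\tau$, $L$ or the signal.

*Step 1: Push.* We define an available translation $\mathrm{Push}_j(r)$ of $(z,v)$, proportional to $r$, that adds $\beta_jr$ to $f_j$ and leaves $f_i$ unchanged for $i>j$.

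- For $j\in S$, add $r$ to $u_j$.
- For $j\in U$ in Case I, apply $\mathrm{Turn}_i(a_i^jr)$ for all $i<j$, and use (3).
- For $j\in U$ in Case II, apply $\mathrm{Turn}_k(r)$. Then $\beta_j=w_{jk}/\alpha_k$.

*Step 2: Read.* For $j\in S$, the instructions provide this directly. For $j\in U$, let $g=(a^j)^\top f$ in Case I and $g=f_k/\beta_k$ in Case II. Earlier Weigh operations measure $g$.

Save the frequencies $\omega_i$, $i<j$, and set them to zero. Measure $g$, wait for a time $\tau$, and measure it again. By (6) and the symmetry of $L$,

$$(g^+-g)/\tau=\alpha_j\omega_j+O(\tau),$$

where $\alpha_j=1$ in Case I and $\alpha_j=w_{jk}/\beta_k$ in Case II. Store this quotient in $r$ and restore the saved frequencies. All other variables have changed by $O(\tau)$, so $\mathrm{Read}_j$ is available.

By compactness, we can now fix $\lambda>0$ and $\vartheta<1$ such that

$$
0\le1-\lambda\alpha_j\beta_jb\le\vartheta\quad\text{for all }L\in\mathcal L,\ b\in[1/\overline M_j,1/\underline M_j]. \tag{7}
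$$

*Step 3: Set.* One round consists of the following actions.

1. Save $\omega_i$ for $i<j$, and compute $e=r-\alpha_j\omega_j$.
2. Apply $\mathrm{Push}_j(\lambda e/\tau)$, wait for a time $\tau$, and apply $\mathrm{Push}_j(-\lambda e/\tau)$.
3. Restore the saved frequencies.

At the start of the wait, $\omega=O(1)$, $f=O(1/\tau)$, and $f_i=O(1)$ for $i>j$. By (6), the round changes $\omega_j$ by $\lambda\beta_jb_je+O(\tau)$ and all other variables by $O(\tau)$. The error $e$ therefore becomes $(1-\lambda\alpha_j\beta_jb_j)e+O(\tau)$.

By (7), its modulus after $N$ rounds is at most $\vartheta^N|e|+O(\tau)$, even though $b_j$ may differ from round to round. Choosing $N$ large and then $\tau$ small shows that $\mathrm{Set}_j$ is available.

*Step 4: Turn.* Save $\omega_j$, apply $\mathrm{Set}_j(r/\tau)$, wait for a time $\tau$, and restore $\omega_j$. At the start of the wait, $\omega_j=O(1/\tau)$, while $f$ and the other frequencies are $O(1)$. By (6), $z$ changes by $\Pi e_jr/\alpha_j+O(\tau)$, and each other frequency changes by $O(\tau)$. Hence $\mathrm{Turn}_j$ is available.

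*Step 5: Weigh.* Let $f_j^0$ be the initial imbalance. Save $\omega_j$ and clear $r$. In each round, apply $\mathrm{Set}_j(0)$, wait for a time $\tau$, and read

$$e=\lambda\alpha_j\omega_j/\tau=\lambda\alpha_jb_jf_j+O(\tau).$$

The unknown damping enters only the error term, because the wait begins with $\omega_j=0$. End the round by applying $\mathrm{Push}_j(-e)$ and adding $e$ to $r$.

Up to $O(\tau)$, a round multiplies $f_j$ by $1-\lambda\alpha_j\beta_jb_j$ and preserves $f_j+\beta_jr$. After $N$ rounds,

$$|\beta_jr-f_j^0|\le\vartheta^N|f_j^0|+O(\tau).$$

Finally apply $\mathrm{Push}_j(r)$, which cancels all the pushes, and restore $\omega_j$. Every variable except $r$ has changed by $O(\tau)$. Choosing $N$ large and then $\tau$ small shows that $\mathrm{Weigh}_j$ is available. ∎

**Lemma 3 (Reset).** *The zero map is available.*

*Proof.* For $R\subsetneq\mathcal V$, weigh all buses of $R$ and then apply $\mathrm{Turn}_i(\lambda'f_i/\beta_i)$ for $i\in R$, using the recorded values. This multiplies $f_R$ by $I-\lambda'L_{RR}\Lambda$, where $\Lambda=\operatorname{diag}(1/(\alpha_i\beta_i))_{i\in R}$.

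The matrix $L_{RR}$ is positive definite. For small $\lambda'>0$, the step is therefore a contraction in the norm $|\Lambda^{1/2}f_R|$, uniformly on $\mathcal L$. Its iterates converge uniformly to an available map that changes only $z$ and makes $f_R=0$. Call this *relaxing* $R$.

Now perform the following operations.

1. Set all frequencies to zero.
2. Relax $U$, weigh the buses of $S$, and subtract $f_S$ from $u_S$. Then $f=0$, so $\mathbf 1^\top v=\mathbf 1^\top f=0$.
3. Redispatch. Then $v=0$.
4. Relax $\mathcal V\setminus\{1\}$. Since $\mathbf 1^\top f=0$, this gives $f=0$. Hence $Lz=0$, and so $z=0$.
5. Clear the registers. ∎

*The nonlinear system.* By Lemma 3, some program of duration $T\le1/\gamma$ has $\|\Phi\|\le1/10$. Its duration is positive, since instructions alone do not change $\omega$. Run it periodically on (1).

Put $X_l=X(lT)$ and $E=\|\Delta d\|_\infty+\|\eta\|_\infty$. The vector field is globally Lipschitz, and a period contains finitely many linear updates. Hence $|X(t)|\le C(|X_l|+E)$ throughout period $l$. The sine terms differ from their linearization by at most $C|z|^2$. Variation of constants gives, uniformly in the signal,

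$$
|X_{l+1}|\le\tfrac18|X_l|+C_1(|X_l|+E)^2+C_1E .
$$

Whenever $|X_l|+E\le1/(8C_1)$, it follows that $|X_{l+1}|\le\frac14|X_l|+C_2E$. For small $\varrho$, induction preserves this smallness condition and yields $|X_l|\le4^{-l}|X_0|+2C_2E$. Since $4^{-l}\le e^{-\gamma lT}$, this proves (2). ∎

The argument needs only $\|\Phi\|\le1/8$. The matrix $\Phi$ is continuous in $L$, uniformly in the signal, and the operating point is continuous in $(B,p)$ by the implicit function theorem. This proves the robustness stated in Remark 1.

### C. Proof of the Rate Bound (5)

We first show that the inertia can follow the signs of state variables against any informed controller.

**Lemma 4 (Relays).** *Fix an informed controller, $x(0)$, an admissible signal on $[0,t_0)$, finitely many continuous functions $\phi_l(x)$, and $\epsilon>0$. Assign an admissible value of $(M,D)$ to each sign vector $(\chi_l)$. There are piecewise constant signs $\chi_l(t)=\pm1$ on $[t_0,\infty)$ whose assigned signal produces a trajectory with $\chi_l\phi_l\ge-\epsilon$. Initially $\chi_l\phi_l\ge0$, and $\chi_l$ flips only when $\chi_l\phi_l$ reaches $-\epsilon$.*

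*Proof.* Start with the signs of $\phi_l(x(t_0))$, choosing $+1$ at a zero. Extend the signal as a constant, and find the first time at which some $\chi_l\phi_l$ equals $-\epsilon$. Flip those signs and repeat. By causality, a flip does not alter the earlier trajectory.

Suppose that the flips accumulated at a finite time. The limiting signal, extended as a constant, would be admissible. Its trajectory would be continuous and would agree with the constructed one before that time. But some $\phi_l$ would alternate between $\pm\epsilon$ infinitely often on a bounded interval, a contradiction. ∎

Let $h$ be a hidden pattern, and suppose that an informed controller attains rate $\gamma$. Take $x(0)=(0,\varepsilon h)$ with $\varepsilon>0$ small. Then $|x(t)|\le C\varepsilon$ for every admissible signal, so the nonlinear remainder is $O(\varepsilon^2)$, uniformly in time and in the signal.

Fix $D_i=\underline D_i$, and keep the inertias outside $H$ constant. On $H$, write $M_i=m_i/(1+s_i)$, which is admissible for $|s_i|\le\sigma$. Define $g=-Lz-D\omega$ and

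$$
P=\sum_{i\in H}m_ih_i\omega_i,\qquad
K=\sum_{i\in H}m_i|h_i\omega_i|,\qquad
q=(Lh)^\top z,
$$

$$
G=\sum_{i\in H}h_ig_i,\qquad
\Gamma=\sum_{i\in H}|h_ig_i|,\qquad
J=\sum_{i\in H}s_ih_ig_i .
$$

No input acts on $H$, so $m_i\dot\omega_i=(1+s_i)g_i+O(\varepsilon^2)$ there. Consequently,

$$
\dot P=G+J+O(\varepsilon^2),\qquad \dot K\ge-2\Gamma-O(\varepsilon^2). \tag{8}
$$

The vector $Lh$ is supported on $H$ and orthogonal to $\mathbf 1$. Hence

$$
\dot q=(Lh)^\top\omega,\quad |\dot q|\le\nu^2K,\qquad
G=-q-h^\top D\omega,\quad |G|\le|q|+\mu K. \tag{9}
$$

Apply Lemma 4 with tolerance $\varepsilon^2$ to $\phi_0=P$ and $\phi_i=h_ig_i$ for $i\in H$, assigning $s_i=\sigma\chi_0\chi_i$. Then $\chi_0J=\sigma\Gamma+O(\varepsilon^2)$. Consider

$$
W=K+\frac{\sqrt{2/\sigma}}{\nu}\,|q|+\frac2\sigma\,\chi_0P .
$$

It jumps upward when $\chi_0$ flips, and is absolutely continuous between flips. By (8) and (9), almost everywhere,

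$$
\begin{aligned}
\dot W&\ge-2\Gamma-\nu\sqrt{2/\sigma}\,K+\frac2\sigma\big(\sigma\Gamma-|q|-\mu K\big)-C\varepsilon^2\\
&\ge-\gamma_h\Big(K+\frac{\sqrt{2/\sigma}}{\nu}|q|\Big)-C\varepsilon^2\\
&\ge-\gamma_hW-C\varepsilon^2 .
\end{aligned}
$$

The terms in $\Gamma$, through which the controller acts, cancel. The last line uses $\chi_0P\ge-\varepsilon^2$.

We have $W(0)\ge c\varepsilon$ with $c=\sum_im_ih_i^2$, and $W\le C|x|$. Therefore

$$
c\varepsilon e^{-\gamma_ht}-C\varepsilon^2\le W(t)\le C\varepsilon e^{-\gamma t}.
$$

Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $t\to\infty$. This gives $\gamma\le\gamma_h$ and completes the proof of Theorem 1. ∎

### D. Proof of Theorem 3

The signs of a hidden pattern form a richly balanced coloring, since $\sum_kw_{ik}h_k=0$ wherever $h_i=0$. Part (a) therefore follows from Theorem 1. For (b), fix a richly balanced coloring.

*Step 1: Choice of susceptances.* On each line whose ends have different colors, place a positive flow directed from the higher color to the lower. The coloring allows us to conserve flow at every $0$ bus. Let $\varphi_i$ be the net outflow at bus $i$.

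Let $Q$ be a connected component of the $+$ buses or of the $-$ buses. The graph is connected and $Q\ne\mathcal V$, so $\sum_{i\in Q}\varphi_i$ is nonzero and has the sign of $Q$. Give the lines inside $Q$ a common weight $w$, and let $L^Q$ be their unweighted Laplacian. For large $w$, define $h_Q$ by

$$\big(\operatorname{diag}(m_Q)-wL^Q\big)h_Q=\varphi_Q .$$

Diagonalizing $L^Q$ relative to $\operatorname{diag}(m_Q)$ shows that this system is solvable for large $w$, and that $h_Q\to\mathbf 1\sum_Q\varphi_i/\sum_Qm_i$ as $w\to\infty$. Fix $w$ so large that every entry of $h_Q$ has the sign of $Q$.

Put $h=0$ on the $0$ buses. Give each line between different colors the weight $\text{flow}/|h_i-h_j|$, and each remaining line the weight 1. Then $(Lh)_i=m_ih_i$ for all $i$. Multiplying all weights by a large number $\nu^2$ produces a hidden pattern with

$$
(Lh)_i=\nu^2m_ih_i,\qquad \mu\le\sigma^2\nu/250 . \tag{10}
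$$

At $p=0$ and $\delta^*=0$, these weights are the susceptances.

*Step 2: An oscillation that cannot be damped.* Suppose that an informed controller attains a rate $\gamma>0$. Use the initial state and notation of Appendix C. By (9) and (10),

$$|\dot G+\nu^2P|\le2\mu\Gamma+O(\varepsilon^2).$$

Measure time in units of $1/\nu$, and put $Y=G+\mathrm i\nu P$ and $\theta=\sigma/60$. Together with (8), this gives

$$
Y'=\mathrm iY+e+\mathrm iJ+O(\varepsilon^2),\qquad
|e|\le\tfrac{2\mu}{\nu}\Gamma\le\tfrac12\sigma\sin\theta\;\Gamma,\qquad
\Gamma\ge|\operatorname{Re}Y|, \tag{11}
$$

where $e$ is real.

We construct the signal on successive time windows. Take the start of a window as time 0. Replacing $h$ by $-h$ changes the sign of $Y$, so we may assume $Y(0)=R\exp(\mathrm i\phi)$ with $R\ge0$ and $-2\theta\le\phi<\pi-2\theta$. Let $\psi=\max(\phi,\theta)$, and give the window the length $T=\pi-\theta-\psi\in(\theta,\pi)$.

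Apply Lemma 4 with tolerance $\varepsilon^2$, functions $h_ig_i$ and $s_i=\sigma\chi_i$. Then $J=\sigma\Gamma+O(\varepsilon^2)$. Put $\ell(t)=\operatorname{Re}[\exp(-\mathrm i(\psi+t))Y(t)]$. Since $\psi+t\in[\theta,\pi-\theta]$, equation (11) gives

$$
\ell'=e\cos(\psi+t)+J\sin(\psi+t)+O(\varepsilon^2)\ge\tfrac12\sigma\sin\theta\;\Gamma-C\varepsilon^2 . \tag{12}
$$

If $\phi\ge\theta$, then $\ell(0)=R$, and so $|Y(T)|\ge R-C\varepsilon^2$.

Otherwise $\ell(0)\ge R\cos3\theta$ and $T=\pi-2\theta$. Put $I=\int_0^T\Gamma\,dt$. By (11), $|Y(t)-\exp(\mathrm it)Y(0)|\le2I+C\varepsilon^2$. On $[0,\frac12]$ we have $\cos(\phi+t)\ge\frac23$, and therefore $\Gamma\ge\frac23R-2I-C\varepsilon^2$. Integrating over this interval yields $I\ge R/6-C\varepsilon^2$. Now (12), with $\sigma=60\theta$ and $\theta\le1/60$, gives

$$
|Y(T)|\ge R(\cos3\theta+5\theta\sin\theta)-C\varepsilon^2\ge R-C\varepsilon^2 .
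$$

Thus $|Y|$ loses at most $C\varepsilon^2$ per window, and initially $|Y|\ge c\nu\varepsilon$. After $l$ windows, the elapsed time in the original units is at least $l\theta/\nu$. Hence

$$c\nu\varepsilon-lC\varepsilon^2\le C\varepsilon\exp(-\gamma l\theta/\nu).$$

Dividing by $\varepsilon$, and letting $\varepsilon\to0$ and then $l\to\infty$, gives a contradiction. ∎

### E. Proof of Theorem 4

Fix $M_1$ and the dampings. Local exponential stability at rate $\gamma$ implies that the linearized closed loop has no eigenvalue in $\mathbb H=\{\operatorname{Re}s>-\gamma\}$.

Put $w=w_{23}$ and $q_i(s)=M_is^2+D_is+L_{ii}$. Using absolute angles adds one zero eigenvalue. The characteristic polynomial is then, up to a nonzero constant,

$$
\mathcal P(s)=A_1(s)\,(q_2q_3-w^2)+A_2(s)\,q_3 ,
$$

where the polynomials $A_1,A_2$ depend on the controller but not on $M_2,M_3$. For all admissible constants $M_2,M_3$, the polynomial $\mathcal P(s)/s$ has no zero in $\mathbb H$.

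Now evaluate $\mathcal P,q_2,q_3$ at the midpoints of the two inertia intervals, and let $\Delta>0$ be the smaller half-width. Changing $M_i$ alone by $t\in[-\Delta,\Delta]$ multiplies $\mathcal P$ by $1+t\phi_i$, where

$$
\phi_2=\frac{s^2A_1q_3}{\mathcal P},\qquad \phi_3=\frac{s^2(A_1q_2+A_2)}{\mathcal P}.
$$

Each $\phi_i$ is therefore analytic on $\mathbb H$, vanishes at $0$, and omits the real numbers of modulus at least $1/\Delta$.

The map $\xi\mapsto2\xi/(\Delta(1+\xi^2))$ takes the unit disc conformally onto the complement of those two rays. The map $s\mapsto s/(s+2\gamma)$ takes $\mathbb H$ onto the disc. With $\xi=1/(1+2\gamma)$, the Schwarz lemma gives

$$
|\phi_i(1)|\le\frac{2\xi}{\Delta(1-\xi^2)}\le\frac1{\Delta\gamma}.
$$

Direct substitution shows that, for every controller,

$$q_3^2\phi_3-w^2\phi_2=s^2q_3 .$$

Evaluating at $s=1$ and using $0<w\le q_3(1)$ gives $\gamma\le2q_3(1)/\Delta=:\gamma_0$. ∎
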